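# The Critical Sample Size for Support Recovery in Factor-Augmented Matrix Regression with Weak Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many observations are needed to recover exactly the active rows and columns of a matrix factor model with weak, sparse loadings. Hou, Gao and Tsay (2026) prove recovery when the sample size $T$ exceeds a power of the dimensions and every active entry covaries appreciably with the response. We remove both requirements and give, for each configuration of loadings, an explicit critical sample size $T_*$. Subject to an identification condition, recovery is possible for $T\ge(1+\varepsilon)T_*$ under weak serial and cross-sectional error dependence of unknown form. For $T\le(1-\varepsilon)T_*$ it is impossible under Gaussian white noise, even if the factors are observed. When $T$ is large relative to the logarithm of the dimensions, a polynomial-time response-guided procedure attains $T_*$, constant included, with errors that have only two moments. For sub-Gaussian errors, a penalized search attains $T_*$ without this restriction.

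**Keywords:** Exact support recovery; Heavy tails; Matrix factor model; Phase transition; Response-guided screening; Weak factors

## 1 Introduction

A factor-augmented forecast can only be as good as the estimated factors on which it rests (Stock and Watson 2002; Bai and Ng 2006). When the predictors form a matrix and the factors load on a small submatrix, the remaining rows and columns add noise to these estimates. It is then natural to locate the submatrix first.

We study this task in the matrix factor model of Wang, Liu and Chen (2019), combined with a predictive regression:
$$
X_t=RF_tC^\top+E_t,\qquad y_{t+h}=\alpha^\top F_t\beta+u_{t+h},\qquad t=1,\dots,T. \tag{1}
$$
Here $X_t$ is $p_1\times p_2$ and the latent $F_t$ is $k_1\times k_2$. Write $R_i$ and $C_j$ for the rows of $R$ and $C$, viewed as column vectors. The targets are the supports $\mathcal I_R=\{i:R_i\ne0\}$ and $\mathcal I_C=\{j:C_j\ne0\}$, of sizes $s_1$ and $s_2$.

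Hou, Gao and Tsay (2026), henceforth HGT, take $s_1\sim p_1^{\delta_1}$ and $s_2\sim p_2^{\delta_2}$. They screen rows and columns by their average absolute covariance with the response. Their Theorem 3, on which their post-screening estimation and inference rest, proves exact recovery under a growth condition, (C4), which includes
$$
\min\{p_1^{2-2\delta_1},p_2^{2-2\delta_2}\}\log(p_1p_2)=o(T). \tag{2}
$$
Their Assumption 10 also requires $|\mathbb E(y_{t+h}X_{t,ij})|$ to be bounded away from zero on all of $\mathcal I_R\times\mathcal I_C$. This excludes small loadings, as well as active rows that are uncorrelated with the response. We ask what exact recovery actually requires.

The answer depends on the signal energies
$$
w_{ij}=\mathbb E(R_i^\top F_tC_j)^2,\qquad r_i=\sum_jw_{ij},\qquad c_j=\sum_iw_{ij},\qquad w(A,B)=\sum_{(i,j):\ i\in A\text{ or }j\in B}w_{ij}.
$$
Order the active row energies as $r_{(1)}\le\dots\le r_{(s_1)}$, and the active column energies likewise. With $\sigma^2$ a bound on the spectrum of the error covariance, define
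$$
T_R=\sigma^2\max_{l\le s_1}\frac{(\sqrt{2\log p_1}+\sqrt{2\log l})^2}{r_{(l)}},\qquad
T_C=\sigma^2\max_{l\le s_2}\frac{(\sqrt{2\log p_2}+\sqrt{2\log l})^2}{c_{(l)}},
$$
$$
T_{RC}=2\sigma^2\max_{A,B}\frac{|A|\log(p_1/s_1)+|B|\log(p_2/s_2)}{w(A,B)},\qquad
T_*=\max\{T_R,T_C,T_{RC}\}. \tag{3}
$$
The maximum in $T_{RC}$ runs over $A\subset\mathcal I_R$ and $B\subset\mathcal I_C$, not both empty. The first two terms measure the cost of separating the weakest active rows or columns from the inactive ones. The third measures the cost of locating a group of rows and columns jointly.

The closest sharp result comes from submatrix localization. Butucea, Ingster and Suslina (2015) find the minimax boundary for a submatrix of known size whose entries exceed a positive level, observed in independent Gaussian noise. When the active $w_{ij}$ are all equal, (3) has the form of their boundary. In model (1), however, the signal is latent and varies in sign and size across entries and over time. The support sizes are also unknown, and the errors are dependent. Recent sharp results for submatrices by Goswami and Mukherjee (2026) and Knight and Chhor (2026) concern detection. For vectors, see Gao and Stoev (2020) on dependent errors and Abraham, Castillo and Roquain (2024) on unequal signal strengths.

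A second strand estimates sparse low-rank structure. Zhang and Han (2019) obtain optimal estimation rates for sparse Tucker models in independent Gaussian noise. Uematsu and Yamagata (2023) treat sparse weak factors for vector data, and Giglio, Xiu and Zhang (2023) use supervision to handle weak factors. Our row scores use the projection ideas of Zhang and Han (2019) and Yu, He, Kong and Zhang (2022). We refine a rough estimate on withheld data, as do Hajek, Wu and Xu (2017) and Ndaoud and Tsybakov (2020). The latter also use medians of means for heavy tails.

Our treatment of heavy tails starts from Catoni (2012). Tests and estimating functions tailored to moment classes appear in Pandit, Meyn and Veeravalli (2004) and van Parys and Zwart (2026), and related divergence bounds in Nishiyama (2021). Exact recovery requires control of false inclusions and false exclusions at different exponential scales. We use an explicit one-parameter extension of Catoni's logarithmic function that gives the Gaussian exponent for both.

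We make three contributions. First, a polynomial-time response-guided procedure attains $T_*$ with only two error moments (Theorem 1). It needs the response to be correlated with some factor, but not with each active row. Second, for sub-Gaussian errors, $T_*$ is attained with no counterpart of (2) at all (Theorem 2). Third, the constant in $T_*$ is optimal for every configuration of sparse loadings (Theorem 3). These theorems restrict the error dependence in ways that HGT's screening theorem does not. We therefore also show that (2) can be dropped under exactly their assumptions (Proposition 2).

Section 2 defines the procedures, Section 3 states the results, and Section 4 concludes. Proofs are in the Supplementary Material.

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\langle\cdot,\cdot\rangle$ for the entrywise inner product. The $i$th row of $X_t$, as a column vector, is $X_{t,i}$. The matrix $[A_t]_{t\in J}$ places the $A_t$ side by side. The letter $K$ denotes a constant that may change between appearances. "With high probability" means with probability tending to one.

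## 2 Methodology

Both procedures use the noise bound $\sigma$, a fixed bound $\bar k\ge\max\{k_1,k_2\}$, and an integer gap $g\ge0$. They also use a small constant $\eta\le1/2$ with $1/\eta$ an integer, and a sequence $\omega\to\infty$ that may diverge arbitrarily slowly. Neither uses $s_1,s_2,k_1$ or $k_2$.

In this section $X_t$ has been divided by $\sigma$. We describe the selection of rows; columns are selected by transposing the data. We set $0/0=0$, and a procedure returns empty sets if one of its steps is otherwise undefined.

For a matrix $H$ and $d>0$, let $\mathrm{SV}(H,d)$ collect those of the leading $\bar k$ left singular vectors of $H$ whose singular values exceed $\|H\|^{1/2}d^{1/4}$.

### 2.1 Response-Guided Screening with Projected Scores

The response is used to find one direction in each loading space. Projecting on that direction exposes the whole loading space of the other mode. Each row is then tested against the estimated factors.

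Form $n$ blocks $J_1,\dots,J_n$ of $m=\lfloor T/n\rfloor-g$ consecutive times, discarding $g$ times after each block. Choose an odd $n_0$ with $\log(p_1p_2)=o(n_0)$ and $n_0=o(n)$, and put $N=n-2n_0-1$.

1. **One direction per mode.** For $b\le n_0$, compute
$$Y_b=\Big(\sum_{t\in J_b}y_{t+h}^2\Big)^{-1/2}\sum_{t\in J_b}y_{t+h}X_t .$$
Let $\widehat Y$ be their entrywise median, with entries of modulus at most $3$ set to zero. Let $\widehat v_R,\widehat v_C$ be its leading left and right singular vectors.

2. **Loading spaces.** For $n_0<b\le2n_0$, put $H_b=m^{-1/2}[X_t\widehat v_C]_{t\in J_b}$. Let $\widehat A$ be the set of rows whose median norm over these blocks exceeds $3$. Let $H$ be $H_{2n_0}$ with the rows outside $\widehat A$ set to zero, and put $\widehat U=\mathrm{SV}(H,|\widehat A|)$. Obtain $\widehat V$ in the same way from $X_t^\top\widehat v_R$.

3. **Scores.** Put $\widehat G_t=\widehat U^\top X_t\widehat V$, $\widehat D=m^{-1}\sum_{t\in J_{2n_0+1}}\widehat G_t\widehat G_t^\top$, and
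$$\tau=\sqrt{2(1+\eta)\log p_1},\qquad \kappa=\max\Big\{1,\ \frac{\omega\sqrt T}{\tau\,\lambda_{\min}(\widehat D)^{1/2}}\Big\}.$$
For each of the last $N$ blocks and each row $i$, compute
$$\xi_{bi}=\kappa^{-1}(m\widehat D)^{-1/2}\sum_{t\in J_b}\widehat G_t\widehat V^\top X_{t,i}.$$

4. **Selection.** For $0<\nu\le1$, define
$$\psi_\nu(x)=\log\min\{5,\ 1+x+(2+\nu)x^2/6\}.$$
Fix a finite set $\mathcal N$ of unit vectors, of the same dimension as the scores, such that every unit vector has inner product at least $1-\eta$ with one of them. Retain row $i$ if, for some $v\in\mathcal N$ and $\nu\in\{\eta,2\eta,\dots,1\}$,
$$\sum_{b>2n_0+1}\psi_\nu\big(\tau v^\top\xi_{bi}/\sqrt N\big)\ge(5+\nu)\tau^2/6. \tag{4}$$

The scaling $\kappa$ guards against the bias that arises when the errors of a row are correlated with the errors of the estimated factors. All four steps take polynomial time.

### 2.2 Penalized Search with Cross-Fitted Screening

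When individual entries are too noisy for Step 1, we search over submatrices, using a complexity penalty of the type studied by Birgé and Massart (2001).

Let $\mathcal M_k(A,B)$ be the set of arrays $\Theta_t=L_1G_tL_2^\top$, where $G_t$ is $k\times k$ and the rows of $L_1$ and $L_2$ vanish outside $A$ and $B$, respectively. Put $\phi_1(a)=a\log(p_1/a)$ and $\phi_2(a)=a\log(p_2/a)$, both zero at $a=0$. Split the sample into $1/\eta$ consecutive folds $\mathcal J_f$ whose lengths differ by at most one. Let $\mathcal T_f$ contain the times at distance greater than $g$ from $\mathcal J_f$.

1. **Search.** For each $f$, let $(\widehat A,\widehat B,\widehat\Theta)$ minimize
$$\sum_{t\in\mathcal T_f}\|X_t-\Theta_t\|_F^2+2(1+\eta)^2\{\phi_1(|A|)+\phi_2(|B|)\}+K_0(|A|+|B|) \tag{5}$$
over $A$, $B$ and $\Theta\in\mathcal M_{\bar k}(A,B)$. The constant $K_0$ depends only on $\eta$ and $\bar k$ and is fixed in the proof of Lemma 6. Put
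$$\widehat U_f=\mathrm{SV}\big([\widehat\Theta_t]_{t\in\mathcal T_f},\ |\widehat A|+|\widehat B|+T\big),$$
and define $\widehat V_f$ from the transposes.

2. **Cross-fitting.** For $t\in\mathcal J_f$, put $\widehat S_t=\widehat U_f\widehat U_f^\top X_t\widehat V_f\widehat V_f^\top$. Let $\widehat Z=\widehat U_1^\top[\widehat S_t]_{t\le T}$.

3. **Selection.** With $\mathbf x_i$ the $i$th row of $[X_t]_{t\le T}$, retain row $i$ if
$$\widehat a_i:=\|(\widehat Z\widehat Z^\top)^{-1/2}\widehat Z\mathbf x_i\|>(1+\eta)\sqrt{2\log p_1}+\frac{\omega T}{\lambda_{\min}(\widehat Z\widehat Z^\top)^{1/2}}. \tag{6}$$

This procedure does not use the response. We make no claim that (5) can be solved in polynomial time.

## 3 Theoretical Results

Limits are taken as $T,p_1,p_2\to\infty$ with $k_1,k_2$ fixed. The loadings, the error law and $\sigma$ may change along the sequence.

**Assumption 1 (Loadings).** $R^\top R/s_1\to I_{k_1}$, $C^\top C/s_2\to I_{k_2}$, and $\max_i\|R_i\|+\max_j\|C_j\|=O(1)$.

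**Assumption 2 (Factors and response).** The process $z_t=(\mathrm{vec}(F_t)^\top,y_{t+h})^\top$ has a fixed law and is strictly stationary, ergodic and square integrable. The matrix $\Sigma_F=\mathbb E\{\mathrm{vec}(F_t)\mathrm{vec}(F_t)^\top\}$ is positive definite, and $\Gamma=\mathbb E(y_{t+h}F_t)\ne0$.

**Assumption 3 (Errors with two moments).** The errors have mean zero and are independent of $\{z_t\}$. For all deterministic matrices $W_t$,
$$\mathbb E\Big(\sum_t\langle W_t,E_t\rangle\Big)^2\le\sigma^2\sum_t\|W_t\|_F^2 .$$

**Assumption 4 (Sub-Gaussian errors).** For all deterministic matrices $W_t$,
$$\mathbb E\exp\Big(\sum_t\langle W_t,E_t\rangle\Big)\le\exp\Big(\frac{\sigma^2}{2}\sum_t\|W_t\|_F^2\Big).$$

Let $\beta_E(g)$ be the supremum over $t$ of the total variation distance between the joint law of $(E_s)_{s\le t}$ and $(E_s)_{s>t+g}$ and the product of their laws.

**Remark 1.** Assumption 1 is HGT's loading condition, without the power-law form of $s_1,s_2$. If $\mathbb E(u_{t+h}F_t)=0$, then $\mathrm{vec}(\Gamma)=\Sigma_F(\beta\otimes\alpha)$, so $\Gamma\ne0$ only asks that $\alpha$ and $\beta$ be nonzero. The variance bound and the nonsingularity of $\Sigma_F$ follow from conditions that HGT impose after screening (their Assumptions 4 and 13). Independence of errors and factors is an additional restriction, as is the use of $\beta$-mixing in place of $\alpha$-mixing.

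### 3.1 Exact Recovery above the Critical Sample Size

Fix $\varepsilon\in(0,1)$ and take $\eta$ small enough that
$$(1+\eta)^3<(1+\varepsilon)(1-\eta)^2. \tag{7}$$
Both theorems use the identification condition
$$\frac{s_1s_2\min\{r_{(1)},c_{(1)}\}}{\omega^2\sigma^4}\to\infty. \tag{D1}$$

**Theorem 1 (Polynomial-time recovery with two moments).** *Let Assumptions 1–3 and (D1) hold, and suppose that*
$$\log(p_1p_2)=o(n),\quad n(1+g+\sigma^2)=o(T),\quad n\beta_E(g)\to0,\quad \sigma^2=o(\min\{s_1,s_2\}). \tag{D2}$$
*If $T\ge(1+\varepsilon)T_*$, the procedure of Section 2.1 satisfies*
$$\Pr(\widehat{\mathcal I}_R=\mathcal I_R,\ \widehat{\mathcal I}_C=\mathcal I_C)\to1 .$$

**Theorem 2 (Recovery with sub-Gaussian errors).** *Let Assumptions 1–4 and (D1) hold, with $g=o(T)$ and $\beta_E(g)\to0$. If $T\ge(1+\varepsilon)T_*$, the procedure of Section 2.2 satisfies*
$$\Pr(\widehat{\mathcal I}_R=\mathcal I_R,\ \widehat{\mathcal I}_C=\mathcal I_C)\to1 .$$

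**Remark 2.** Let $\sigma$ be fixed and $s_1,s_2\to\infty$. If the errors have a fixed range of serial dependence, (D2) can be met as soon as $\log(p_1p_2)=o(T)$. For the Gaussian AR(1) errors in HGT's simulations, with coefficient $\varphi$, the Markov property and Pinsker's inequality give $\beta_E(g)=O(\sqrt{p_1p_2}\,|\varphi|^g)$. In that case $\log^2(p_1p_2)=o(T)$ suffices.

### 3.2 Impossibility below the Critical Sample Size

**Theorem 3 (Converse for every configuration).** *Let Assumptions 1–2 hold with $s_1=o(p_1)$ and $s_2=o(p_2)$. Let the errors be i.i.d. $N(0,\sigma^2)$ and independent of $\{z_t\}$. Rearrange the rows of $R$ and of $C$ by independent uniform permutations before generating the data. If $T\le(1-\varepsilon)T_*$, every estimator recovers both supports with probability tending to zero. This remains true if the estimator is given the factors, the responses and the unpermuted loading matrices.*

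Under the conditions of Theorem 1, Gaussian white noise is therefore least favorable to first order: neither heavy tails nor dependence raises the critical sample size. Wherever Theorem 2 applies, the response cannot lower it. The response serves in Theorem 1 to provide a starting point that is cheap to compute.

Condition (D1) follows from $T\ge T_*$ whenever $\omega^2\sigma^2T=o(s_1s_2\log\min\{p_1,p_2\})$. In general it cannot be weakened by more than the diverging factor.

**Proposition 1 (Loss of identification).** *Let $k_1=2$, $k_2=1$, $\alpha=(1,0)^\top$ and $\beta=1$, with all factors and regression errors i.i.d. $N(0,1)$. Suppose that $R^\top R=s_1I_2$, $\|C\|^2=s_2$, $s_1<p_1$ and $\sigma^2\le s_1s_2$. There is a matrix $R'$, equal to $R$ except for one additional active row of energy $\sigma^4/(36s_1s_2)$, with the following property. Under two suitable serially independent Gaussian error laws, both satisfying Assumptions 3–4, the loadings $(R,C)$ and $(R',C)$ give the same distribution of the data for every $T$.*

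### 3.3 Comparison with Sequential Screening and Post-Screening Inference

HGT's Assumption 10 forces the active loadings to be bounded away from zero. In that case $T_*$ is very small.

**Corollary 1 (Loadings bounded away from zero).** *Let Assumptions 1–2 hold with $\sigma$ fixed, $s_1\sim p_1^{\delta_1}$ and $s_2\sim p_2^{\delta_2}$, where $\delta_1,\delta_2\in(0,1]$. Suppose that the nonzero rows of $R$ and $C$ have norms bounded away from zero. Then (D1) holds with $\omega=\log\log(p_1p_2)$, and*
$$T_*\asymp\frac{\log p_1}{p_2^{\delta_2}}+\frac{\log p_2}{p_1^{\delta_1}} .$$

The next result allows arbitrary cross-sectional dependence. It is an elementary application of sure screening (Fan and Lv 2008) to the maximum-type statistic, which HGT mention and leave for future work.

**Proposition 2 (Removing (2) under HGT's assumptions).** *Suppose that $\mu_{ij}=\mathbb E(y_{t+h}X_{t,ij})$ vanishes outside $\mathcal I_R\times\mathcal I_C$, and that each active row and column contains an entry with $|\mu_{ij}|\ge1/K$. Suppose that each sequence $y_{t+h}X_{t,ij}-\mu_{ij}$ has $\alpha$-mixing coefficient at most $\exp(-l^{\gamma_1}/K)$ at lag $l$, and that each term exceeds $x$ in modulus with probability at most $\exp(1-x^{\gamma_2})$. Assume $1/\gamma_s:=1/\gamma_1+1/\gamma_2>1$. Retain each row and column that contains an entry with*
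$$\Big|T^{-1}\sum_ty_{t+h}X_{t,ij}\Big|>\tau_0:=\{T^{-\gamma_s}\log(Tp_1p_2)\}^{1/4}.$$
*If $\log(p_1p_2)=o(T^{\gamma_s})$, both supports are recovered with high probability.*

The hypotheses of HGT's Theorem 3 imply all of these. In particular, the second part of their (C4), namely $\log(p_1p_2)=O(T^{\gamma_s/(2-\gamma_s)})$, implies our growth condition.

**Remark 3.** Take $p_1=p_2=p$, $\delta_1=\delta_2=\delta<1$, fixed $\sigma$ and serially independent errors. Let $\ell_{\min}$ be the smallest norm of an active loading. The sufficient conditions compare as follows.

| Result | Sample size | Signal | Errors |
|---|---|---|---|
| HGT, Theorem 3 | $T\gg p^{2-2\delta}\log p$ | every active entry has covariance of order one with the response | exponential-type tails |
| Proposition 2 | $T\gg(\log p)^{1/\gamma_s}$ | one such entry in each active row and column | as in HGT |
| Theorem 1 | $T\gg\log p$ | $\ell_{\min}\ge K\sqrt{\log p/(Tp^\delta)}$ and $\ell_{\min}\gg\omega p^{-3\delta/2}$ | two moments, bounded spectrum |
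| Theorem 2 | $T\to\infty$ | as in Theorem 1 | jointly sub-Gaussian |

For $T\asymp p$, HGT need $\delta>1/2$, whereas the other three results allow every $\delta>0$. Within their range $\delta>1/2$, Theorem 1 lowers the admissible loading size from order one to the optimal order $p^{-(1+\delta)/2}\sqrt{\log p}$.

**Corollary 2 (Post-screening estimation and inference).** *Under the conditions of Theorem 1, Theorem 2 or Proposition 2, any statistic computed from the responses and the selected submatrices equals, with high probability, its version computed on the true supports. The two versions have the same rates in probability and the same limiting distributions.*

HGT derive their post-screening rates, factor-number consistency and regression limit laws (their Corollary 2 and Theorem 4) by this reduction to the true supports. Given their remaining regularity conditions, those conclusions carry over, with the hypotheses of any of our three recovery results in place of those of their screening theorem.

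## 4 Conclusion

Exact recovery of the loading supports undergoes a sharp transition at the sample size $T_*$ in (3). The polynomial requirement (2) comes from averaging over inactive entries and is not intrinsic to the model.

Some questions remain open. Our procedures take $\sigma$ as known, and we do not determine when $T_*$ can be attained in polynomial time outside (D2). We also give no sharp constant when (D1) fails, where the response may carry information that the predictors alone do not. The results are asymptotic, and we have not studied finite-sample performance.

## Supplementary Material: Proofs

In the lemmas and the proofs of Theorems 1–3, the data are divided by $\sigma$. Thus $X_t=S_t+E_t$ with $S_t=\sigma^{-1}RF_tC^\top$, and Assumptions 3–4, when imposed, hold with constant one. Let $P$ and $Q$ be the orthogonal projections onto the column spaces of $R$ and $C$. Put
$$\lambda^2=s_1s_2/\sigma^2,\qquad \Lambda^2=T\lambda^2.$$

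Since $w_{ij}=(C_j\otimes R_i)^\top\Sigma_F(C_j\otimes R_i)$, we have, uniformly in $i$ and $j$,
$$w_{ij}\asymp\|R_i\|^2\|C_j\|^2,\qquad r_i\asymp s_2\|R_i\|^2,\qquad c_j\asymp s_1\|C_j\|^2. \tag{S.1}$$
In particular $r_{(1)}=O(s_2)$, so (D1) implies $\lambda\to\infty$.

Let $\mathcal T$ be a union of at most two intervals with $|\mathcal T|\to\infty$. By stationarity and the ergodic theorem, the average of $z_tz_t^\top$ over $\mathcal T$ converges in $L^1$ to its mean. Because $\Sigma_F$ is positive definite,
$$\sum_{t\in\mathcal T}S_{t,ij}^2=\{1+o_p(1)\}\,|\mathcal T|\,w_{ij}/\sigma^2\quad\text{uniformly in }i,j. \tag{S.2}$$
For the same reason, with high probability $[S_t]_{t\in\mathcal T}$ has the column space of $R$ and $k_1$ singular values of order $|\mathcal T|^{1/2}\lambda$.

### S.1 Technical Lemmas

**Lemma 1.** *With high probability, let $H_0$ have the column space of $R$ and $k_1$ singular values of order $a$. Suppose that $\|H-H_0\|=O_p(\sqrt d)$ with $d=o(a^2)$, and that $\widehat d/d$ and $d/\widehat d$ are $O_p(1)$. Then $\widehat U=\mathrm{SV}(H,\widehat d)$ has $k_1$ columns with high probability, and $\|\widehat U\widehat U^\top-P\|=o_p(1)$.*

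*Proof.* The cutoff has order $a^{1/2}d^{1/4}$ in probability, and $\sqrt d\ll a^{1/2}d^{1/4}\ll a$. By Weyl's inequality, exactly $k_1$ singular values exceed it, and they have order $a$. Since $(I-P)H=(I-P)(H-H_0)$, we get $\|(I-P)\widehat U\|=O_p(\sqrt d/a)$. For projections of equal rank, this norm equals $\|\widehat U\widehat U^\top-P\|$. ∎

**Lemma 2.** *For $0<\nu\le1$ and all real $x$,*
$$e^{\psi_\nu(x)}\le1+x+\frac{2+\nu}{6}x^2,\qquad e^{-\nu\psi_\nu(x)}\le1-\nu x+\frac{\nu(1+2\nu)}{6}x^2 .$$
*Both left-hand sides are Lipschitz in $x$ with an absolute constant.*

*Proof.* Put $a=(2+\nu)/3$ and $b=(1+2\nu)/3$. The right-hand sides are
$$q(x)=1+x+ax^2/2,\qquad \widetilde q(x)=1-\nu x+\nu bx^2/2,$$
and $\min q\ge1/4$, $\min\widetilde q=(2+\nu)/(2+4\nu)$. The first inequality holds by definition.

For the second, the identities $a+b=1+\nu$ and $b(2+\nu)=a(1+2\nu)$ give
$$\frac{d}{dx}\Big\{\log q+\frac1\nu\log\widetilde q\Big\}=\frac{(1+ax)\widetilde q-(1-bx)q}{q\widetilde q}=\frac{ab(1+\nu)x^3}{2q\widetilde q}.$$
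The expression in braces is therefore smallest at $x=0$, where it vanishes. Hence $q^{-\nu}\le\widetilde q$. Also $5^{-\nu}\le\widetilde q$, because
$$1/\min\widetilde q=1+3\nu/(2+\nu)\le e^{3\nu/2}\le5^\nu .$$

Finally, $(q')^2=1+2a(q-1)\le9$ wherever $q\le5$. So $\min\{5,q\}$ is $3$-Lipschitz with values in $[1/4,5]$, which proves the last claim. ∎

The next lemma gives Gaussian error exponents on both sides of the test (4). It tolerates a remainder controlled only in $L^1$. This matters because our scores contain products of two errors.

**Lemma 3.** *Let $\tau^2=o(N)$ and $\varrho\to0$. Let $x_b=\mu/\sqrt N+\zeta_b+\rho_b$, $b\le N$, be independent, where $\mu\ge0$ is nonrandom, $\mathbb E\zeta_b=0$, and*
$$\sum_b\mathbb E\zeta_b^2\le(1+\varrho)N,\qquad \sum_b\mathbb E|\rho_b|\le\varrho\sqrt N(\tau+\mu).$$
*Let $\mathcal R_\nu$ be the event $\sum_b\psi_\nu(\tau x_b/\sqrt N)\ge(5+\nu)\tau^2/6$.*

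*(a) If $\mu=0$, then $\Pr(\mathcal R_\nu)\le\exp\{-\tau^2/2+o(\tau^2)\}$.*

*(b) If $\mu\ge(1+\nu)\tau$, then $\Pr(\mathcal R_\nu^c\cap\mathcal R_1^c)\le\exp\{-\nu^2\tau^2/2+o(\tau^2)\}$.*

*The $o(\tau^2)$ terms depend only on $\tau$, $N$ and $\varrho$.*

*Proof.* Put $\theta=\tau/\sqrt N$ and $\bar x=\tau\mu/N$, so that $\theta x_b=\bar x+\theta\zeta_b+\theta\rho_b$. In Lemma 2, we first remove $\theta\rho_b$ by the Lipschitz property and then apply the quadratic bound.

For (a), this gives
$$\mathbb Ee^{\psi_\nu(\theta x_b)}\le1+\tfrac{2+\nu}{6}\theta^2\mathbb E\zeta_b^2+K\theta\,\mathbb E|\rho_b| .$$
The product over $b$ is at most $\exp\{(2+\nu)\tau^2/6+K\varrho\tau^2\}$, and Markov's inequality proves the claim.

For (b), it gives
$$\mathbb Ee^{-\nu\psi_\nu(\theta x_b)}\le1-\nu\bar x+\tfrac{\nu(1+2\nu)}{6}(\bar x^2+\theta^2\mathbb E\zeta_b^2)+K\theta\,\mathbb E|\rho_b| .$$
Multiplying over $b$ and using Markov's inequality,
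$$\log\Pr(\mathcal R_\nu^c)\le\nu(1+\nu/2)\tau^2-\nu\tau\mu+\bar x\tau\mu/2+K\varrho\tau(\tau+\mu). \tag{S.3}$$
There are three cases.

- If $\mu\le4\tau$, then $\bar x\le4\tau^2/N\to0$. The right side of (S.3) is at most $-\nu^2\tau^2/2+o(\tau^2)$.
- If $\mu>4\tau$ and $\bar x\le1/2$, then (S.3) applied to $\mathcal R_1$ gives the bound $3\tau^2/2-\{3/4-o(1)\}\tau\mu$. This is eventually below $-\tau^2$.
- If $\bar x>1/2$, Markov's inequality gives
$$\sum_b\Pr(\theta x_b<1/4)\le\frac{2\theta}{\bar x}\sum_b\mathbb E(|\zeta_b|+|\rho_b|)\le4\theta N\sqrt{1+\varrho}+4\varrho\tau^2+2\varrho N=o(N).$$
The function $e^{-\psi_1}$ is at most $2$ everywhere and at most $4/5$ on $[1/4,\infty)$. Hence $\log\Pr(\mathcal R_1^c)\le\tau^2-N/5+o(N)$, which is again eventually below $-\tau^2$. ∎

**Lemma 4.** *Let $e$ be a random vector with $\mathbb E\exp\langle v,e\rangle\le\exp(\|v\|^2/2)$ for all $v$. Let $\Phi$ be a multilinear map on a product of at most three normed spaces of total dimension $d$. Suppose that $\Phi$ maps the product of their unit balls into the Euclidean unit ball. Then, with probability at least $1-e^{-x}$, the supremum over these balls satisfies*
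$$\sup\langle e,\Phi\rangle^2\le2(1+\eta)x+K_\eta d .$$
*In particular, if $\Omega$ is a fixed matrix of rank at most $d$, then $\|\Omega e\|^2\le\|\Omega\|^2\{2(1+\eta)x+K_\eta d\}$ with the same probability.*

*Proof.* Define $\zeta\in(0,1/3)$ by $(1-3\zeta)^{-2}=1+\eta$. The unit balls have $\zeta$-nets whose product contains at most $(3/\zeta)^d$ points. Replacing one argument at a time shows that $\sup\langle e,\Phi\rangle$ is at most $(1-3\zeta)^{-1}$ times the maximum over this product. By a union bound, that maximum exceeds $[2\{x+d\log(3/\zeta)\}]^{1/2}$ with probability at most $e^{-x}$. For the last claim, take $\Phi(v)=\Omega^\top v/\|\Omega\|$ on the range of $\Omega$. ∎

### S.2 Response-Guided Screening

We use the blocking argument of Yu (1994). By induction on the number of blocks, the joint law of the $n$ error blocks is within $n\beta_E(g)$ in total variation of the product of their laws. Under (D2) we may therefore take the error blocks to be independent. Assumption 3 will be used only within a block. Condition (D2) also gives $m\to\infty$, $m/\sigma^2\to\infty$ and $Nm\sim T$.

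Put
$$\chi_b=\Big\|m^{-1}\sum_{t\in J_b}z_tz_t^\top-\mathbb Ez_tz_t^\top\Big\|.$$
Its mean does not depend on $b$ and tends to zero. Call block $b$ *regular* if $\chi_b\le(\mathbb E\chi_b)^{1/2}$. By Markov's inequality, with high probability blocks $2n_0$ and $2n_0+1$ are regular, as are at least nine tenths of the blocks used in each of Steps 1 and 2. Likewise $\sum_b\chi_b=o_p(N)$.

**Lemma 5.** *Under Assumptions 1–3 and (D2), $\widehat U$ and $\widehat V$ have $k_1$ and $k_2$ columns with high probability, and $\|\widehat U\widehat U^\top-P\|+\|\widehat V\widehat V^\top-Q\|=o_p(1)$.*

*Proof.* Condition on $\{z_t\}$. The error part of an entry of $Y_b$ has second moment at most one, so its modulus exceeds $3$ with probability at most $1/9$. By Hoeffding's inequality, this happens in more than a quarter of the $n_0$ blocks with probability at most $e^{-n_0/K}$. A union bound shows that, with high probability, every entry has a majority of blocks that are regular and have error at most $3$. The median lies between the smallest and largest values in this majority.

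Put $Y=\sqrt m\,\sigma^{-1}R\Gamma C^\top/(\mathbb Ey_{t+h}^2)^{1/2}$. On a regular block, the signal part of $Y_b$ differs from $Y$ by $o(\sqrt m/\sigma)$ in every entry, and both vanish outside $\mathcal I_R\times\mathcal I_C$. Thus $\widehat Y$ vanishes outside this set, while on it
$$|\widehat Y_{ij}-Y_{ij}|\le6+o(\sqrt m/\sigma)=o(\sqrt m/\sigma).$$
Since $\|Y\|\asymp\sqrt m\,\lambda$, we have $\|\widehat Y-Y\|=o(\|Y\|)$. Consequently
$$\|(I-Q)\widehat v_C\|\le\|\widehat Y-Y\|/\|\widehat Y\|=o(1),\qquad \|C^\top\widehat v_C\|^2\sim s_2 .$$

Now condition also on the first $n_0$ blocks. The error part of each row of $H_b$ has expected squared norm at most one. On a regular block, the signal part of row $i$ has squared norm of order $s_2\|R_i\|^2/\sigma^2$. The same majority argument gives, with high probability,
$$\widehat A\subset\mathcal I_R,\qquad s_2\|R_i\|^2/\sigma^2\le K\quad\text{for all }i\notin\widehat A .$$
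Hence $\sum_{i\notin\widehat A}\|R_i\|^2\le Ks_1\sigma^2/s_2=o(s_1)$, and Assumption 1 yields $|\widehat A|\asymp s_1$.

Let $H_0$ be the signal part of $H_{2n_0}$. It has the column space of $R$ and $k_1$ singular values of order $\lambda$. The difference $H-H_0$ consists of the errors in the rows of $\widehat A\subset\mathcal I_R$ and the signal in the discarded active rows. Therefore $\|H-H_0\|_F^2=O_p(s_1)$. As $s_1=o(\lambda^2)$, Lemma 1 applies. The argument for $\widehat V$ is symmetric. ∎

**Proof of Theorem 1.** It suffices to treat rows.

*Step 1: the projected model.* Put $\widetilde R=\widehat U^\top R$, $\widetilde C=\widehat V^\top C$, and
$$G_t=\widehat U^\top S_t\widehat V=\sigma^{-1}\widetilde RF_t\widetilde C^\top,\qquad \Xi_t=\widehat U^\top E_t\widehat V,\qquad \vartheta_i=(\widetilde R^\top)^{-1}R_i .$$
By Lemma 5, $\widetilde R^\top\widetilde R=R^\top R+o_p(s_1)$ and $\widetilde C^\top\widetilde C=C^\top C+o_p(s_2)$. In particular, the inverse exists with high probability. We have
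$$\widehat G_t=G_t+\Xi_t,\qquad \widehat V^\top X_{t,i}=G_t^\top\vartheta_i+\widehat V^\top E_{t,i}.$$

Let $D$ be the mean of $G_tG_t^\top$ under the marginal law of $F_t$, with $\widetilde R$ and $\widetilde C$ held fixed. Put $D_b=m^{-1}\sum_{t\in J_b}G_tG_t^\top$. With high probability, the eigenvalues of $D$ have order $\lambda^2$ and, uniformly in $b$ and $i$,
$$\|D_b-D\|\le K\lambda^2\chi_b,\qquad \vartheta_i^\top D\vartheta_i=\{1+o_p(1)\}r_i/\sigma^2 .$$
The second relation uses $r_i=\mathbb E\|CF_t^\top R_i\|^2$. In blocks after the first $2n_0$, the conditional mean of $\|\Xi_t\|_F^2$ is at most $k_1k_2$. Since $\lambda\to\infty$, it follows that $\widehat D=D+o_p(\lambda^2)$.

Condition on $\{z_t\}$ and the first $2n_0+1$ blocks. We work on an event of probability tending to one on which these relations, and $\sum_b\chi_b=o(N)$, hold with deterministic error bounds. For each $i$, the $N$ scores are now independent.

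*Step 2: decomposition of the scores.* Put $L=\kappa^{-1}(m\widehat D)^{-1/2}$, so that $\|L\|\le K/(\kappa\lambda\sqrt m)$. With $\mu_i=\sqrt N\,mLD\vartheta_i$,
$$\xi_{bi}=\frac{\mu_i}{\sqrt N}+L\sum_{t\in J_b}G_t\widehat V^\top E_{t,i}+\mathrm I_b+\mathrm{II}_b+\mathrm{III}_b, \tag{S.4}$$
where
$$\mathrm I_b=mL(D_b-D)\vartheta_i,\qquad \mathrm{II}_b=L\sum_{t\in J_b}\Xi_tG_t^\top\vartheta_i,\qquad \mathrm{III}_b=L\sum_{t\in J_b}\Xi_t\widehat V^\top E_{t,i}.$$
By Step 1, uniformly in $i$,
$$\|\mu_i\|=\{1+o(1)\}\frac{\sqrt{Tr_i}}{\sigma\kappa}\asymp\frac{\sqrt T\lambda\|\vartheta_i\|}{\kappa}. \tag{S.5}$$

The second term of (S.4) has mean zero. By Assumption 3, its variance along a unit vector $v$ is at most $m\,v^\top LD_bLv$. These bounds sum to at most $\{1+o(1)\}N$.

Over the last $N$ blocks, $\sum_t\|G_t\|\le K\lambda Nm$. The Cauchy–Schwarz inequality gives $\mathbb E\|\Xi_t\|\le K$ and $\mathbb E(\|\Xi_t\|\,\|\widehat V^\top E_{t,i}\|)\le K$. Hence
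$$
\begin{aligned}
\sum_b\|\mathrm I_b\|&\le K\kappa^{-1}\sqrt m\,\lambda\|\vartheta_i\|\sum_b\chi_b=o(\sqrt N\|\mu_i\|),\\
\sum_b\mathbb E\|\mathrm{II}_b\|&\le K\kappa^{-1}N\sqrt m\,\|\vartheta_i\|=O(\sqrt N\|\mu_i\|/\lambda),\\
\sum_b\mathbb E\|\mathrm{III}_b\|&\le KN\sqrt m/(\kappa\lambda)=O(\sqrt N\tau/\omega).
\end{aligned}
$$
The last line uses the definition of $\kappa$. Also $\tau^2=o(N)$ by (D2). Lemma 3 therefore applies to $x_b=v^\top\xi_{bi}$, with $\mu=v^\top\mu_i$, whenever $v^\top\mu_i\ge(1-\eta)\|\mu_i\|$. The sequence $\varrho$ can be chosen independently of $i$ and $v$.

*Step 3: inactive rows.* Here $\mu_i=0$. There are boundedly many pairs $(v,\nu)$. By Lemma 3(a), some inactive row is retained with probability at most $Kp_1\cdot p_1^{-(1+\eta)+o(1)}\to0$.

*Step 4: active rows.* Suppose that row $i$ has the $l$th smallest active energy. Assign to it the smallest grid point $\nu\ge(\log l/\log p_1)^{1/2}$. Then
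$$(1+\nu)\tau\le(1+\eta)^{3/2}\big(\sqrt{2\log p_1}+\sqrt{2\log l}\big).$$
Choose $v\in\mathcal N$ with $\mu:=v^\top\mu_i\ge(1-\eta)\|\mu_i\|$. If $\kappa=1$, then (S.5), $T\ge(1+\varepsilon)T_R$ and (7) give $\mu\ge(1+\nu)\tau$ eventually, uniformly in $i$. If $\kappa>1$, then
$$\mu/\tau\ge\frac{\lambda\sqrt{r_{(1)}}}{K\sigma\omega}\to\infty$$
by (D1), and the same inequality holds.

By Lemma 3(b), row $i$ is missed with probability at most $p_1^{-(1+\eta)\nu^2+o(1)}$. At most $p_1^{\nu^2}$ rows are assigned to a given $\nu$, and $\nu\ge\eta$. So some active row is missed with probability at most $\eta^{-1}p_1^{-\eta^3+o(1)}\to0$. ∎

### S.3 Penalized Search

**Lemma 6.** *Under the conditions of Theorem 2, for each fold $f$, $\widehat U_f$ and $\widehat V_f$ have $k_1$ and $k_2$ columns with high probability, and $\|\widehat U_f\widehat U_f^\top-P\|+\|\widehat V_f\widehat V_f^\top-Q\|=o_p(1)$.*

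*Proof.* All arrays are indexed by $t\in\mathcal T_f$, and $|\mathcal T_f|\sim(1-\eta)T$. Put $d=s_1+s_2+T$. From $T\ge\max\{T_R,T_C\}$ and (S.1),
$$K\Lambda^2\ge s_1\log p_1+s_2\log p_2 .$$
Together with $\lambda\to\infty$, this gives $d=o(\Lambda^2)$.

Each element of $\mathcal M_{2\bar k}(A,B)$ has a representation with $\|L_1\|,\|L_2\|\le1$ and $\sum_t\|G_t\|_F^2=\|\Theta\|_F^2$, so Lemma 4 applies to this class. For sets $A'$ and $B'$ of $a'$ inactive rows and $b'$ inactive columns, use it with
$$x=\phi_1(a')+\phi_2(b')+2(a'+b')+T.$$
Since $\binom{p_1}{a'}\le e^{\phi_1(a')+a'}$, and similarly for columns, the failure probabilities sum to $O(e^{-T})$. Thus, with high probability, for all $A',B'$ and all $\Theta\in\mathcal M_{2\bar k}(\mathcal I_R\cup A',\mathcal I_C\cup B')$,
$$\langle E,\Theta\rangle^2\le\|\Theta\|_F^2\big[2(1+\eta)\{\phi_1(a')+\phi_2(b')\}+K_1(a'+b'+d)\big], \tag{S.6}$$
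where $K_1$ depends only on $\eta$ and $\bar k$. We set $K_0=2K_1+7$.

Write $\widehat\Theta-S=\Delta_{\rm in}+\Delta_{\rm out}$, where $\Delta_{\rm in}$ is the restriction to $\mathcal I_R\times\mathcal I_C$. Put
$$A'=\widehat A\setminus\mathcal I_R,\quad B'=\widehat B\setminus\mathcal I_C,\quad A^-=\mathcal I_R\setminus\widehat A,\quad B^-=\mathcal I_C\setminus\widehat B.$$
Then $\Delta_{\rm in}\in\mathcal M_{2\bar k}(\mathcal I_R,\mathcal I_C)$. The array $\Delta_{\rm out}$ is $\widehat\Theta$ minus its restriction, so it lies in $\mathcal M_{2\bar k}(\mathcal I_R\cup A',\mathcal I_C\cup B')$. By (S.6),
$$
\begin{aligned}
2\langle E,\Delta_{\rm in}\rangle&\le\eta\|\Delta_{\rm in}\|_F^2+K_1d/\eta,\\
2\langle E,\Delta_{\rm out}\rangle&\le\frac{\|\Delta_{\rm out}\|_F^2}{1+\eta}+2(1+\eta)^2\{\phi_1(a')+\phi_2(b')\}+2K_1(a'+b'+d).
\end{aligned}
$$
With $a_0=|\widehat A\cap\mathcal I_R|$, we also have
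$$\phi_1(a')+\phi_1(a_0)-\phi_1(|\widehat A|)\le|\widehat A|\log2,\qquad \phi_1(s_1)-\phi_1(a_0)\le|A^-|\log(p_1/s_1),$$
and likewise for columns.

Compare (5) at its minimizer with its value at $(\mathcal I_R,\mathcal I_C,S)$, and insert these bounds. With $\mathcal H=|A^-|\log(p_1/s_1)+|B^-|\log(p_2/s_2)$, the result is
$$(1-\eta)\|\Delta_{\rm in}\|_F^2+\frac{\eta}{1+\eta}\|\Delta_{\rm out}\|_F^2+|\widehat A|+|\widehat B|\le2(1+\eta)^2\mathcal H+Kd. \tag{S.7}$$

The estimate $\widehat\Theta$ vanishes on the rows $A^-$ and the columns $B^-$. By (S.2) and $T\ge(1+\varepsilon)T_{RC}$,
$$\|\Delta_{\rm in}\|_F^2\ge\{1-\eta-o_p(1)\}\frac{T\,w(A^-,B^-)}{\sigma^2}\ge2\{1-\eta-o_p(1)\}(1+\varepsilon)\mathcal H. \tag{S.8}$$
By (7), the term $2(1+\eta)^2\mathcal H$ is then at most $\frac{1-\eta}{1+\eta}\|\Delta_{\rm in}\|_F^2$ with high probability. Absorbing it into the left side of (S.7) gives
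$$\|\widehat\Theta-S\|_F^2+|\widehat A|+|\widehat B|=O_p(d).$$

Now (S.8) and $d=o(\Lambda^2)$ imply $w(A^-,B^-)=o_p(s_1s_2)$. By (S.1) and Assumption 1, $|\widehat A|\ge s_1/K$ and $|\widehat B|\ge s_2/K$ with high probability. Hence $|\widehat A|+|\widehat B|+T$ has exact order $d$ in probability, and Lemma 1 applies with $a=\Lambda$ in both modes. ∎

**Proof of Theorem 2.** Put $\mathbf S=[S_t]_{t\le T}$ and $\widehat{\mathbf S}=[\widehat S_t]_{t\le T}$. Write $\mathbf x_i=\mathbf s_i+\mathbf e_i$ for the signal and error parts of row $i$.

*Step 1: cross-fitting errors.* Put $\widehat P_f=\widehat U_f\widehat U_f^\top$ and $\widehat Q_f=\widehat V_f\widehat V_f^\top$. Let $\Omega_f$ be the $p_1\times p_2T$ matrix whose $t$th slice is $\widehat P_fS_t\widehat Q_f-S_t$ for $t\in\mathcal J_f$ and zero otherwise. Its rank is at most $2\bar k$, and $\|\Omega_f\|=o_p(\Lambda)$ by Lemma 6.

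Apply the definition of $\beta_E$ across the gaps on either side of $\mathcal J_f$. The joint law of the errors on $\mathcal J_f$ and on $\mathcal T_f$ is then within $3\beta_E(g)$ of the product of these two laws. Under the product law, condition on $\{z_t\}$ and the errors on $\mathcal T_f$. Assumption 3, and Lemma 4 with $x=2\log p_1$, give
$$\sum_{t\in\mathcal J_f}\|\widehat P_fE_t\widehat Q_f\|_F^2=O_p(T),\qquad \max_i\sum_{t\in\mathcal J_f}\|\widehat Q_fE_{t,i}\|^2=O_p(T+\log p_1),$$
$$\max_i\|\Omega_f\mathbf e_i\|=o_p(\Lambda\sqrt{\log p_1}).$$
These quantities involve no errors from the gaps, so the bounds also hold under the true law. The number of folds is fixed, and
$$(\widehat{\mathbf S}-\mathbf S)\mathbf e_i=\sum_f\Omega_f\mathbf e_i+\sum_f\sum_{t\in\mathcal J_f}(\widehat P_fE_t\widehat Q_f)(\widehat Q_fE_{t,i}).$$
The Cauchy–Schwarz inequality and $\lambda\to\infty$ therefore yield
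$$\|\widehat{\mathbf S}-\mathbf S\|=o_p(\Lambda),\qquad \max_i\|(\widehat{\mathbf S}-\mathbf S)\mathbf e_i\|=o_p(\Lambda\sqrt{\log p_1})+O_p(T). \tag{S.9}$$

*Step 2: the oracle statistic.* Let $\Pi$ project onto the row space of $\mathbf S$. It has rank at most $k_1$ and is independent of the errors. Lemma 4 with $x=(1+\eta/2)\log p_1$ gives, with high probability,
$$\max_i\|\Pi\mathbf e_i\|\le\sqrt{2(1+\eta)(1+\eta/2)\log p_1}+K. \tag{S.10}$$
For the active row with the $l$th smallest energy, use $x=(1+\eta)\log l+\log\log p_1$ instead. The failure probabilities sum to $O(1/\log p_1)$. So, with high probability and simultaneously for all active rows,
$$\|\Pi\mathbf e_i\|\le(1+\eta)\sqrt{2\log l}+o(\sqrt{\log p_1}). \tag{S.11}$$

*Step 3: selection.* By Lemma 6, with high probability $Z=\widehat U_1^\top\mathbf S$ has the row space of $\mathbf S$ and singular values of order $\Lambda$. By (S.9), $\|\widehat Z-Z\|=o_p(\Lambda)$. Hence all singular values of $(\widehat Z\widehat Z^\top)^{-1/2}Z$ are $1+o_p(1)$. Writing $\widehat Z\mathbf x_i=Z\mathbf x_i+(\widehat Z-Z)(\mathbf s_i+\mathbf e_i)$ and using (S.9)–(S.10), we obtain, uniformly in $i$,
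$$\big|\widehat a_i-\|\mathbf s_i+\Pi\mathbf e_i\|\big|\le o_p(1)\big(\|\mathbf s_i\|+\sqrt{\log p_1}\big)+O_p(T/\Lambda).$$

The second term of the threshold in (6) has order $\omega T/\Lambda$, which dominates $T/\Lambda$. By (S.10), with high probability no inactive row is retained.

For an active row, (S.2) and $T\ge(1+\varepsilon)T_R$ give
$$\|\mathbf s_i\|=\{1+o_p(1)\}\frac{\sqrt{Tr_i}}{\sigma}\ge\{\sqrt{1+\varepsilon}-o_p(1)\}\big(\sqrt{2\log p_1}+\sqrt{2\log l}\big).$$
Condition (D1) gives $\omega T/\Lambda=o(\sqrt{Tr_{(1)}}/\sigma)$, and (7) gives $\sqrt{1+\varepsilon}>1+\eta$. By (S.11), with high probability every active row satisfies (6). Columns are treated in the same way. ∎

### S.4 Lower Bounds

**Proof of Theorem 3.** Condition on $\{z_t\}$. With high probability, $\sum_t\mathrm{vec}(F_t)\mathrm{vec}(F_t)^\top$ is positive definite and bounded above by $(1+\varepsilon)T\Sigma_F$. We work on this event and put $\gamma=\sqrt{1-\varepsilon^2}<1$. By passing to subsequences and using symmetry, it suffices to treat the two cases below.

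*Case 1: $T_*=T_R$.* For some $l$ there is a set $\mathcal W$ of $l$ active rows with
$$0<a_i:=\|\mathbf s_i\|\le\gamma\big(\sqrt{2\log p_1}+\sqrt{2\log l}\big),\qquad i\in\mathcal W.$$
Reveal the column permutation. The positions of the active rows form a uniformly distributed injection $\pi$ into $\{1,\dots,p_1\}$, whose range is the support. Let $\mathbb P_\pi$ be the corresponding law of the data.

Call two injections *neighbors* if one is obtained from the other by moving a single row of $\mathcal W$ to an unoccupied position. This relation is symmetric, and distinct neighbors of an injection have distinct ranges.

Fix an integer $M$. Let $\mathcal G_\pi$ be the event that at least $M$ neighbors have likelihood no smaller than that of $\pi$. Then
$$\mathbb P_\pi\big(\widehat{\mathcal I}_R=\mathrm{range}(\pi),\ \mathcal G_\pi\big)\le\frac1M\sum_{\pi'\text{ neighbor of }\pi}\mathbb P_{\pi'}\big(\widehat{\mathcal I}_R=\mathrm{range}(\pi)\big).$$
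Average over $\pi$ and exchange the sums. For each $\pi'$ the events on the right are disjoint. So the probability of exact recovery is at most $1/M+\max_\pi\mathbb P_\pi(\mathcal G_\pi^c)$.

Under $\mathbb P_\pi$, the log-likelihood ratio for moving row $i$ to an unoccupied position $q$ is $a_i(\zeta_i+\zeta_{iq}-a_i)$, where
$$\zeta_i=-\langle\mathbf s_i,\mathbf e_{\pi(i)}\rangle/a_i,\qquad \zeta_{iq}=\langle\mathbf s_i,\mathbf e_q\rangle/a_i .$$
The $\zeta_i$, $i\in\mathcal W$, are i.i.d. standard normal. Their maximum, attained at $i^*$ say, is at least $\sqrt{2\log l}-O_p(1)$, uniformly in $l$. Given the errors at the occupied positions, the $p_1-s_1$ variables $\zeta_{i^*q}$ are i.i.d. standard normal. Their $M$th largest is at least $\sqrt{2\log p_1}-O_p(1)$.

Since $(1-\gamma)\sqrt{\log p_1}\to\infty$, we get $\mathbb P_\pi(\mathcal G_\pi)\to1$, uniformly in $\pi$. As $M$ is arbitrary, the probability of exact recovery tends to zero.

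*Case 2: $T_*=T_{RC}$.* There are sets $A,B$, not both empty, with
$$W:=\sum_t\sum_{i\in A\text{ or }j\in B}S_{t,ij}^2\le2\gamma^2\{|A|\log(p_1/s_1)+|B|\log(p_2/s_2)\}.$$
Give each row in $A$ its own group of $\lfloor p_1/s_1\rfloor$ positions, consisting of its present position and inactive ones. These groups can be chosen disjoint. Do the same for the columns in $B$. Moving each of these rows and columns within its group produces
$$M=\lfloor p_1/s_1\rfloor^{|A|}\lfloor p_2/s_2\rfloor^{|B|}$$
configurations $\pi$ with distinct pairs of supports. Here $M\to\infty$ and $W\le\{2\gamma^2+o(1)\}\log M$.

Let $\mathbb P_0$ be the law obtained by setting the loadings indexed by $A$ and $B$ to zero. Under $\mathbb P_\pi$, the variable $\log(d\mathbb P_\pi/d\mathbb P_0)$ is $N(W/2,W)$. It is therefore at most $\gamma\log M$ with high probability. The average probability of exact recovery over the $M$ configurations is at most
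$$o(1)+M^{\gamma-1}\sum_\pi\mathbb P_0(\text{the estimator returns the supports of }\pi)\le o(1)+M^{\gamma-1}\to0 .$$
The same bound holds after any fixed permutations of the rows and columns are applied to the whole family. Averaging over these permutations gives the uniform distribution in the theorem. ∎

**Proof of Proposition 1.** Let $\ell$ be the Kronecker product of $C$ with the second column of $R$, so that $\|\ell\|^2=s_1s_2$. Obtain $R'$ by replacing one zero row of $R$ with $(0,\ \sigma^2/(6s_2\sqrt{s_1}))$, and define $\ell'$ accordingly. Then
$$\|\ell'-\ell\|=\frac{\sigma^2}{6\|\ell\|}\le\|\ell\|,$$
and the new row has energy $\|\ell'-\ell\|^2=\sigma^4/(36s_1s_2)$. Moreover,
$$\|\ell\ell^\top-\ell'\ell'^\top\|\le3\|\ell\|\,\|\ell'-\ell\|=\sigma^2/2 .$$

Give $\mathrm{vec}(E_t)$ the covariance $\sigma^2I/2$ under $R$, and $\sigma^2I/2+\ell\ell^\top-\ell'\ell'^\top$ under $R'$. Both matrices have spectrum in $[0,\sigma^2]$, and they yield the same covariance of $\mathrm{vec}(X_t)$. The response involves only the first factor, whose loadings are unchanged. Hence the i.i.d. centered Gaussian vectors $(\mathrm{vec}(X_t),y_{t+h})$ have the same law in the two models. ∎

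### S.5 Proofs for Section 3.3

**Proof of Corollary 1.** By (S.1), $r_i\asymp s_2$ and $c_j\asymp s_1$ on the supports. This gives (D1), $T_R\asymp(\log p_1)/s_2$ and $T_C\asymp(\log p_2)/s_1$. Also $w(A,B)\ge K^{-1}\max\{|A|s_2,|B|s_1\}$, so $T_{RC}=O(T_R+T_C)$. ∎

**Proof of Proposition 2.** We use inequality (1.9) and Remark 3 of Merlevède, Peligrad and Rio (2011), numbered as in arXiv:0902.0582. For a centered sequence $Z_t$ with the stated mixing and tail bounds, they give
$$\Pr\Big(\Big|\sum_{t\le T}Z_t\Big|\ge x\Big)\le(T+1)e^{-x^{\gamma_s}/K}+e^{-x^2/(KT)}$$
for $T\ge4$ and $x\ge K(\log T)^K$. Here $K$ depends only on the mixing and tail constants.

Take $x=T\tau_0\ge T^{3/4}$. Since $\tau_0\to0$, both $x^{\gamma_s}$ and $x^2/T$ are of larger order than $\log(Tp_1p_2)=\tau_0^4T^{\gamma_s}$. By a union bound, with high probability every sample moment is within $\tau_0$ of $\mu_{ij}$. On this event no inactive entry passes the threshold, while every entry with $|\mu_{ij}|\ge1/K$ eventually does. ∎

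**Proof of Corollary 2.** The two statistics coincide whenever both supports are recovered. Their laws therefore differ in total variation by at most the probability that recovery fails. ∎
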